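# DaZO: Damped Zeroth-Order Optimization and the Price of a Preconditioner for Every Eigenvalue Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

PaZO perturbs parameters along $H^{-\alpha}u$. When the Hessian $H$ is given, its least-squares rate improves from $\operatorname{tr}H\operatorname{tr}H^{-1}/T$ at $\alpha=0$ to $d^2/T$ at $\alpha=1/2$. We ask which function of the Hessian is best when it must be learned from the same function values.

For Gaussian least squares, the damped choice $(H+LI)^{-1/2}$ is minimax optimal, with $L$ set by the budget. We determine the sample complexity, up to universal constants, for every upper envelope on the normalized spectrum with condition number at most $2^d$. One algorithm, DaZO, attains it without knowing the envelope. For eigenvalues decaying like $i^{-2}$, constant accuracy takes $\Theta(d^{7/3})$ samples, whereas the ZO-SGD bound is $d^3$ and learning $H$ takes $\Omega(d^3)$.

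For every bounded spectrum we also find the exact minimax risk. It is $(\frac49+o(1))\operatorname{tr}H\operatorname{tr}H^{-1}/T$ for $d^2\ll T\ll d^3$, and $(\frac49+o(1))d^2/T$ for $T\gg d^3$.

## 1 Introduction

Zeroth-order methods can fine-tune large models with forward passes alone [2], and a common way to accelerate them is to shape the perturbations by curvature. Zhao, Ding, Fang and Lin [1] analyze the perturbations $H^{-\alpha}u$ with $u\sim\mathcal N(0,I)$. On least squares, the leading term of their bound is

$$D_\alpha/T,\qquad D_\alpha=\operatorname{tr}(H^{1-2\alpha})\operatorname{tr}(H^{2\alpha-1})\ge d^2 .$$

They conclude that preconditioning is necessary and that $\alpha=1/2$ is the best order.

This comparison does not charge for the Hessian. An optimizer that sees only function values must pay for it, and different parts of the spectrum may have different prices. This raises three questions.

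A. For a given spectrum, at which budgets is $D_0/T$ the true rate, and at which is it $d^2/T$?

B. When the eigenvalues span many scales, how much of the Hessian is worth learning?

C. Can one algorithm make this choice without knowing the spectrum?

We answer them for Gaussian least squares.

1. (Answer to Question A.) For every bounded spectrum, $D_0$ and $D_{1/2}$ each give the exact minimax risk on their own side of $T\asymp d^3$, with the constant $4/9$ (Theorem 3.2).
2. (Answer to Question B.) Halving the damping $L$ costs about $d\,m(L)^2$ samples, where $m(L)$ is the effective dimension at level $L$. These costs add across scales, even for fully adaptive algorithms. This determines the sample complexity for every eigenvalue profile (Theorem 3.4) and gives new exponents for power laws (Corollary 3.5).
3. (Answer to Question C.) DaZO takes only $d$ and $T$ as input and is optimal for all profiles simultaneously (Section 4).

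**Notations.** We write $\|v\|_A^2=v^\top Av$ and $|v|$ for the Euclidean norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Eigenvalues $\lambda_i$ are in decreasing order. Constants $c,C$ may change between lines. They are universal, except that they may depend on $\kappa$ in Appendix A and on $a$ in Corollary 3.5.

## 2 Related Work

**Zeroth-order Least Squares:** Duchi et al. [3] give minimax rates for two-point convex optimization. For regression, Schmidt-Hieber and Koolen [4] prove the lower bound $d^2/T$ under isotropic design. The upper bounds in [4, 5] deteriorate with the conditioning, and the improved rate in [1] requires the Hessian or an approximation of it. Theorem 3.4 closes this gap, and its lower bound can exceed that of [4] by a power of $d$. Chen et al. [6] compute the limiting covariance of averaged two-point methods. Yu et al. [7] find the sharp Hessian-dependent constant for one-point quadratic bandits. Both of these limits fix $d$, so the cost of learning $H$ does not appear.

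**Learning Curvature from Queries:** Damped Hessian approximations are classical and are used for zeroth-order optimization in [8]. Our Hessian estimate is a clipped version of the one in [1, Eq. (10)], which comes from [9]. Repeatedly halving a ridge parameter is an idea from iterative row sampling [10]. Non-adaptive covariance estimation from a few projections is studied in [11]. Blanchard et al. [12] prove an adaptive $\Omega(dp^2)$ bound for locating one hidden $p$-dimensional subspace.

Closest to our lower-bound method, Rajaraman and Han [13] track a partial trace of the posterior Fisher matrix and turn it into anti-concentration by a Sobolev inequality. We use the same kind of matrix, one per spectral scale. Our additions are a Hardy-type inequality that makes all scales share one budget (Lemma B.1) and, for the exact constants, a decoupling of adaptive queries from the eigenbasis (Appendix A).

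## 3 Theoretical Insights of DaZO

### 3.1 Problem Setup

A *problem* is a centered Gaussian pair $(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathbb Ey^2=1$ and $H=\mathbb Exx^\top\succ0$. Let

$$F(\theta;(x,y))=\tfrac12(y-\theta^\top x)^2,\qquad f=\mathbb EF,\qquad \mathcal E(\theta)=f(\theta)-f(\theta^*)=\tfrac12\|\theta-\theta^*\|_H^2 ,$$

where $\theta^*$ minimizes $f$. Note that $\|\theta^*\|_H\le1$.

**Definition 3.1 (Zeroth-order Algorithm).** *In each of $T$ rounds, the algorithm chooses two points from its past observations and a random seed. It receives the values of $F$ at both points on one fresh sample. It then outputs $\hat\theta$. Memory and computation are unrestricted.*

For $M\succ0$, the preconditioned update of [1] is

$$\theta_{t+1}=\theta_t-\eta\,\frac{F(\theta_t+v)-F(\theta_t-v)}2\,v,\qquad v=M^{-1/2}u,\quad u\sim\mathcal N(0,I).\tag{1}$$

Central differences are exact on quadratics, so no perturbation scale is needed. PaZO takes $M=H^{2\alpha}$.

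### 3.2 Case Study: Bounded Spectra

Let $\mathcal R_T(\Lambda)$ be the minimax value of $\mathbb E\,\mathcal E(\hat\theta)$ over problems with $H=O\Lambda O^\top$. The diagonal matrix $\Lambda$ is known, and the orthogonal matrix $O$ is unknown.

**Theorem 3.2 (Exact Minimax Risk).** *Fix $\kappa\ge1$. For each $d$, let $\Lambda$ have entries in $[1,\kappa]$. As $d\to\infty$,*

$$\mathcal R_T(\Lambda)=\Big(\frac49+o(1)\Big)\cdot\begin{cases}\operatorname{tr}\Lambda\,\operatorname{tr}\Lambda^{-1}/T&\text{if } T/d^2\to\infty\text{ and }T/d^3\to0,\\[2pt] d^2/T&\text{if }T/d^3\to\infty.\end{cases}$$

At unit noise, the limiting covariance of averaged ZO-SGD [6] corresponds to the risk $(D_0+2d)/(2T)$. In the first window, no algorithm asymptotically improves on that value by more than a factor $9/8$, however large $D_0/d^2$ is. That remaining factor is gained by querying away from the minimizer, with no preconditioner.

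### 3.3 General Spectra

**Definition 3.3 (Eigenvalue Profile).** *A profile $\boldsymbol\kappa$ is a sequence $2^d\ge\kappa_1\ge\dots\ge\kappa_d\ge2$. Its class $\mathcal P(\boldsymbol\kappa)$ consists of the problems with $\lambda_i(H)\le\kappa_i\lambda_d(H)$ for all $i$. For $L\ge1$, define*

$$\tau(L)=\sum_i\min(\kappa_i,L),\qquad m(L)=\frac{\tau(L)}L,\qquad Q(L)=\int_L^\infty m(s)^2\,\frac{ds}s .$$

Let $N(\boldsymbol\kappa,\varepsilon)$ be the least $T$ for which some algorithm achieves $\mathcal E(\hat\theta)\le\varepsilon$ with probability at least $3/4$ throughout $\mathcal P(\boldsymbol\kappa)$.

**Theorem 3.4 (Sample Complexity for Every Profile).** *There are universal $d_0,\varepsilon_0>0$ such that, for all $d\ge d_0$, all $0<\varepsilon\le\varepsilon_0$ and all profiles,*

$$N(\boldsymbol\kappa,\varepsilon)\asymp\inf_{L\ge1}\Big\{d\,Q(L)+\frac{d\,\tau(L)}\varepsilon\Big\},\tag{2}$$

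*with universal constants. DaZO attains the upper bound. The lower bound also holds with three points per sample.*

The first term in (2) is the cost of learning $H+L\lambda_d(H)I$ within a constant factor. The second is the cost of running (1) with that matrix. Thus learning a damped Hessian and then descending is optimal among all algorithms.

**Corollary 3.5 (Power Laws).** *Fix $a>1$ and let $\kappa_i=2(d/i)^a$. For large $d$ and $\varepsilon\le\varepsilon_0$,*

$$N(\boldsymbol\kappa,\varepsilon)\asymp d^{\frac{3a+1}{a+1}}\,\varepsilon^{-\frac2{a+1}}+\frac{d^2}\varepsilon .$$

*Moreover, finding $M$ with $\frac12H\preceq M\preceq2H$, with probability $0.9$ throughout $\mathcal P(\boldsymbol\kappa)$, requires $\Omega(d^3)$ samples.*

For this spectrum $D_0\asymp d^{a+1}$. At constant accuracy, damping therefore gains a power of $d$ over both the bound for $\alpha=0$ and the cost of implementing $\alpha=1/2$.

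## 4 Algorithm for an Unknown Spectrum

DaZO maintains a level $L$ and a matrix $M\approx H+LI$. Write $\tilde H=M^{-1/2}HM^{-1/2}$. The routine $\mathrm{Trace}(M)$ of Lemma C.2 uses $O(\log d)$ samples and estimates $\operatorname{tr}\tilde H$ within a constant factor.

**Step I. Start from Full Damping.** Set $L=\mathrm{Trace}(I)$ and $M=LI$.

**Step II. Estimate the Whitened Hessian.** Set $\rho=288(1+\mathrm{Trace}(M))$ and $n=\lceil C_0d\rho^2\rceil$, where $C_0$ is a large universal constant. On $n$ fresh samples, with $u_i\sim\mathcal N(0,I)$, compute

$$z_i=F(M^{-1/2}u_i)+F(-M^{-1/2}u_i),\qquad \widehat H=\frac1{2n}\sum_{i=1}^n\rho\,(1-e^{-z_i/\rho})(u_iu_i^\top-I).\tag{3}$$

**Step III. Halve the Damping.** Set $L\leftarrow L/2$ and then $M\leftarrow M^{1/2}\widehat HM^{1/2}+LI$. If $M\not\succ0$, output $0$. Perform Steps II and III $2d$ times, stopping earlier if the next pass would bring the total number of samples above $T/3$.

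**Step IV. Descend and Average.** Run (1) from $\theta_0=0$ for $\lfloor T/2\rfloor$ steps with $\eta=1/(36d\,\mathrm{Trace}(M))$. Output the average iterate.

## 5 Conclusion

Once the Hessian must be learned, a damped preconditioner is optimal, and (2) gives the resulting complexity. Our results concern Gaussian least squares with fresh samples, and DaZO stores a full matrix. Theorem 3.4 is minimax over an envelope, so an individual spectrum with a few isolated small eigenvalues may be easier. The exact constant at $T\asymp d^3$ remains open.

## A Proof of Theorem 3.2

Throughout, $T/d^2\to\infty$. Steps I–III prove the lower bounds, with the seed fixed. Step IV proves the upper bounds.

**Step I. A van Trees inequality [14] with the realized design.** Let $O$ be Haar distributed. Independently, let $b$ have i.i.d. coordinates with density $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$, where $w=T^{-1/4}$. Give $(y,x)$ the covariance

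$$\Gamma=\begin{pmatrix}1&b^\top\\ b&H\end{pmatrix}.$$

Since $|b|^2\le d/\sqrt T\to0$, the spectrum of $\Gamma$ lies in $[1/2,\kappa+1]$ for large $d$.

In round $t$, choose $U_t\in\mathbb R^{(d+1)\times2}$ with orthonormal columns whose span contains $(1,-\theta)$ for both query points $\theta$. We reveal $U_t^\top(y_t,x_t)$, which determines both values. Let $Y_t$ be the last $d$ rows of $U_t$, and let $K=U_t(U_t^\top\Gamma U_t)^{-1}U_t^\top$. Index the blocks of $K$ by $y$ and $x$. The Fisher information of this round about $b$ is

$$I_t(b)=K_{yy}K_{xx}+K_{xy}K_{yx}=Y_tZ_tY_t^\top .$$

For fixed $U_t$, the $2\times2$ matrix $Z_t$ is a smooth function of $U_t^\top\Gamma U_t$ with uniformly bounded derivatives. Hence $\|I_t(b)-I_t(0)\|_1\le C|b|$.

Put $J=\sum_tI_t(0)$, a function of $H$ and the transcript. At $b=0$, the matrix $\Gamma^{1/2}K\Gamma^{1/2}$ is a rank-two orthogonal projection. With $q=K_{yy}$, this gives

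$$\operatorname{tr}(HI_t(0))=q(2-q)+q(1-q)\le\tfrac98,\qquad\text{so}\qquad\operatorname{tr}(HJ)\le\tfrac98T.\tag{4}$$

Let $p$ be the posterior density of $b$ given $H$ and the transcript, and let $s=\nabla\log p$. Both $p$ and $\nabla p$ vanish on the boundary of the cube. With $e=H\hat\theta-b$, integration by parts gives

$$\mathbb E_p\,se^\top=I,\qquad \mathbb E_p\,ss^\top=\mathbb E_p[-\nabla^2\log p].$$

The matrix $-\nabla^2\log p-J$ has three parts.

- The prior contributes a nonnegative diagonal matrix of expected trace $\pi^2d\sqrt T$.
- The observed informations minus $I_t(b)$ are martingale differences with bounded second moments in Frobenius norm. Their sum has expected nuclear norm at most $C\sqrt{dT}$.
- The sum $\sum_t(I_t(b)-I_t(0))$ has nuclear norm at most $CT|b|$.

So its expected nuclear norm is $o(T)$. Fix $\delta>0$, and put $z=\delta T/d$ and $R_z=(zI+J)^{-1}$. We have

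$$2\mathcal E(\hat\theta)=\|e\|_{H^{-1}}^2\ge2e^\top H^{-1}R_zs-s^\top R_zH^{-1}R_zs.$$

Taking expectations and using $R_zJR_z\preceq R_z$ and $\|R_z\|\le1/z$, we obtain

$$2\,\mathbb E\,\mathcal E(\hat\theta)\ge\mathbb E\operatorname{tr}(H^{-1}R_z)-o(d^2/T).\tag{5}$$

By Cauchy–Schwarz and (4),

$$\operatorname{tr}(H^{-1}R_z)\ge \frac{d^2}{\operatorname{tr}(H(zI+J))}\ge \frac{d^2}{(\frac98+\kappa\delta)T}.$$

Letting $\delta\to0$ proves the lower bound $\frac49d^2/T$.

**Step II. Decoupling the design from the eigenbasis.** Suppose $T/d^3\to0$. For $\phi\in\{H,H^{-1}\}$ and any $z\asymp T/d$, we claim

$$\mathbb E\operatorname{tr}(\phi R_z)=\frac{\operatorname{tr}\phi}d\,\mathbb E\operatorname{tr}R_z+o(d/z).\tag{6}$$

For $a=(i,j)$ with $i<j$, let $E_a=e_ie_j^\top-e_je_i^\top$. Let $\partial_a$ differentiate along $O\mapsto e^{tE_a}O$, with $b$ and the transcript fixed. Then $\partial_a\phi=E_a\phi-\phi E_a$. The identities $\sum_aE_a^2=-(d-1)I$ and $\sum_aE_a\phi E_a=\phi-(\operatorname{tr}\phi)I$ give

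$$\sum_a\partial_a^2\phi=-2d\,\phi_0,\qquad \phi_0=\phi-(\operatorname{tr}\phi/d)I.$$

Let $\ell$ be the log-likelihood of the transcript. Integration by parts for Haar measure yields

$$2d\,\mathbb E\operatorname{tr}(\phi_0R_z)=\sum_a\mathbb E\big[\operatorname{tr}(\partial_a\phi\,R_z)\,\partial_a\ell\big]+\sum_a\mathbb E\operatorname{tr}(\partial_a\phi\,\partial_aR_z).\tag{7}$$

For every matrix $B$,

$$\sum_a[\operatorname{tr}(\partial_a\phi\,B)]^2\le2\|\phi B-B\phi\|_F^2\le C\|B\|_F^2.$$

Consequently $\sum_a\|Y^\top(\partial_a\phi)Y\|_F^2\le C\|Y\|^4$ for every $Y\in\mathbb R^{d\times2}$.

Round $t$ depends on $O$ only through $Y_t^\top HY_t$. Therefore $\sum_a\|\partial_aZ_t\|_F^2\le C$. Since scores are martingale differences, also $\mathbb E\sum_a(\partial_a\ell)^2\le CT$. By Cauchy–Schwarz, the first sum in (7) is $O(\sqrt{dT}/z)$.

For the second sum, write $\partial_aR_z=-\sum_tR_zY_t(\partial_aZ_t)Y_t^\top R_z$. Cauchy–Schwarz with $Y=R_zY_t$ shows that this sum is $O(T/z^2)$. Hence

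$$|\mathbb E\operatorname{tr}(\phi_0R_z)|\le C\,\frac dz\Big(\sqrt{T/d^3}+\frac T{d^2z}\Big),$$

which proves (6).

**Step III. The lower bound below $d^3$.** Let $z=\delta T/d$ and $z'=T/(\delta d)$. Define

$$J'=z'J(z'I+J)^{-1}=z'I-z'^2R_{z'}\preceq J.$$

By (4), and by (6) at $z'$,

$$\tfrac98T\ge\mathbb E\operatorname{tr}(HJ')=\frac{\operatorname{tr}H}d\,\mathbb E\operatorname{tr}J'+o(T).$$

Corresponding positive eigenvalues of $J$ and $J'$ satisfy $1/x'-1/x=1/z'$. Thus $R_z\succeq(zI+J')^{-1}-I/z'$, and Jensen's inequality gives

$$\mathbb E\operatorname{tr}R_z\ge\frac{d^2}{dz+\mathbb E\operatorname{tr}J'}-\frac d{z'}\ge\frac{d^2}T\Big[\Big(\delta+\frac{9d}{8\operatorname{tr}H}+o(1)\Big)^{-1}-\delta\Big].$$

Insert this into (6) with $\phi=H^{-1}$, and then into (5). Letting $\delta\to0$ proves the lower bound $\frac49D_0/T$.

**Step IV. A matching algorithm.** Suppose the spectrum of $H$ lies in $[1/\kappa,\kappa]$ and the algorithm holds a number $t_H\in[d/\kappa,\kappa d]$. We construct an estimator whose risk is always $O(d^2/T)$, and is at most $(\frac49+o(1))D_0/T$ if $t_H/\operatorname{tr}H\to1$.

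Let $n=\lceil T^{3/4}d^{1/2}\rceil$. Then $n=o(T)$ and $(d^2/n)^2=o(d^2/T)$. Run Lemma C.1 for $n$ steps with $h=0$ and $\eta=1/(36\kappa d^2)$. Project the result onto the ball of radius $\sqrt\kappa$, which contains $\theta^*$. This gives a bounded $\theta_0$ with $\mathbb E\|\theta_0-\theta^*\|_H^2\le Cd^2/n$.

In each of the next $T-2n$ rounds, draw independent $u,v\sim\mathcal N(0,I)$. With $\beta=(3t_H)^{-1/2}$ and $\mu=1/d$, observe $F_\pm=F(\theta_0+\beta v\pm\mu u)$. Form a two-point estimate and a one-point estimate [15]:

$$g_1=\frac{F_+-F_-}{2\mu}\,u,\qquad g_2=\Big(\frac{F_++F_-}2-\frac23\Big)\frac v\beta .$$

Given $\theta_0$, both have mean $g=H(\theta_0-\theta^*)$ and second moment $O(d^2)$.

Now suppose $t_H/\operatorname{tr}H\to1$. Let $r=y-x^\top(\theta_0+\beta v)$, so that

$$g_1=-r(u^\top x)u,\qquad F_++F_-=r^2+\mu^2(u^\top x)^2.$$

Given $v$, the variable $r$ is centered Gaussian. In every $L^p$ with $p<\infty$, its conditional variance is $s^2+o(1)$, where $s^2=2f(\theta_0)+\frac13$. In the same sense, $u^\top H^{\pm1}u$ and $v^\top H^{-1}v$ are $1+o(1)$ times their means. Also,

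$$\mathbb E[r^2(u^\top x)^2\mid u,v]=\mathbb E[r^2\mid v]\,u^\top Hu+2(u^\top\mathbb E[rx\mid v])^2,$$

and the last term is bounded in every such $L^p$. Therefore

$$\mathbb E\|g_1\|_{H^{-1}}^2=(s^2+o(1))D_0,\qquad\mathbb E\|g_2\|_{H^{-1}}^2=3\big(\tfrac34s^4-\tfrac23s^2+\tfrac49+o(1)\big)D_0 .$$

Each of $u^\top x$, $u^\top H^{-1}v$ and $1/\beta$ has size $O(\sqrt d)$, so Hölder's inequality gives $\mathbb E|g_1^\top H^{-1}g_2|=O(d^{3/2})$. Thus

$$\mathbb E\|\tfrac23g_1+\tfrac13g_2\|_{H^{-1}}^2=\big(\tfrac14s^4+\tfrac29s^2+\tfrac4{27}+o(1)\big)D_0.$$

The polynomial increases in $s^2$ and equals $\frac89$ at $s^2=\frac43$. Moreover, $s^2\le\frac43+\|\theta_0-\theta^*\|_H^2$. So the average $\hat g$ of $\frac23g_1+\frac13g_2$ over these rounds satisfies

$$\mathbb E\|\hat g-g\|_{H^{-1}}^2\le(\tfrac89+o(1))D_0/T.$$

Finally, run Lemma C.1 for $n$ steps with $h=T\hat g$, obtaining $\bar\theta$, and output $\hat\theta=\theta_0-\bar\theta/T$. Since $\mathbb E\|\hat g\|_{H^{-1}}^2\le Cd^2/n$,

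$$\mathbb E\|\bar\theta/T-H^{-1}\hat g\|_H^2\le C(d^2/n)^2+CT^{-2}=o(d^2/T).$$

As $\theta_0-H^{-1}\hat g-\theta^*=H^{-1}(g-\hat g)$, the claimed risk bounds follow. Taking $t_H=\operatorname{tr}\Lambda$ settles the first regime.

If $T/d^3\to\infty$, choose $\omega\to\infty$ with $\omega^4d^3=o(T)$. Apply Lemma C.3 with $M=I$, $\rho=\omega d$ and $\lceil\omega^4d^3\rceil$ samples. Clip the eigenvalues of $\widehat H$ to $[1,\kappa]$ and whiten by the result. The new Hessian always has spectrum in $[1/\kappa,\kappa]$. With probability at least $1-e^{-d}$, it is within $O(1/\omega)$ of $I$. The estimator above, with $t_H=d$, then has risk at most $(\frac49+o(1))d^2/T$. ∎

## B Proof of Theorem 3.4 and Corollary 3.5

### B.1 Lower Bound

**Step I. A prior with several scales.** Consider finitely many blocks $j$. Each has a level $\ell_j>0$ and a diagonal matrix $0\preceq D_j\preceq\ell_jI$ with $m_j:=\operatorname{tr}D_j/\ell_j\ge8$. Let the $W_j$ be independent standard Gaussian matrices with $d$ rows, such that $W=[W_j]_j$ has at most $d/2$ columns. Independently draw $b\sim\mathcal N(0,I/(4d))$, and set

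$$S=I+\sum_jW_jD_jW_j^\top,\qquad x=by+\xi,$$

where $y\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,S)$ are independent. Then

$$H=S+bb^\top,\qquad \theta^*=\frac{S^{-1}b}{1+b^\top S^{-1}b}.$$

Fix the seed. In round $t$, let $V_t\in\mathbb R^{d\times3}$ have orthonormal columns whose span contains the query points. We reveal $(y_t,V_t^\top x_t)$, which determines the values. Define

$$K_t=V_t(V_t^\top SV_t)^{-1}V_t^\top,\qquad J_t=\sum_{i\le t}y_i^2K_i,\qquad\zeta=\lambda_{\lceil d/4\rceil}(J_T).$$

Given $W$ and the transcript, $b$ is Gaussian with precision $4dI+J_T$. Let $\Pi$ project onto the intersection of three subspaces: $\ker W^\top$, $\hat\theta^\perp$, and the spectral subspace where $J_T\le\zeta$. Its rank is at least $d/4-1\ge d/5$. On its range, $\Pi b$ has covariance at least $(4d+\zeta)^{-1}I$.

By Anderson's inequality and Chebyshev's inequality for a $\chi^2$ variable, $|\Pi b|^2\ge d/(10(4d+\zeta))$ with probability $1-O(1/d)$. Also $|b|^2\le\frac12$ with probability $1-O(1/d)$. Since $H\succeq I$, $\Pi\hat\theta=0$ and $\Pi S^{-1}=\Pi$, on both events we have

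$$\mathcal E(\hat\theta)\ge\tfrac12|\Pi\theta^*|^2\ge\tfrac29|\Pi b|^2\ge\frac1{45(4+\zeta/d)}.\tag{8}$$

**Step II. All scales share one budget.** To bound $\zeta$, let $\mathcal F_t$ be generated by $b$, by all of $y_1,\dots,y_T$, and by $X_i=V_i^\top\xi_i$ for $i\le t$. Then $V_{t+1}$ is $\mathcal F_t$-measurable. Let $\pi_t$ be the density of $W$ given $\mathcal F_t$, and let $s_{j,t}=\nabla_{W_j}\log\pi_t$. Because $S\succeq I$, this density is smooth with Gaussian tails, and its score grows at most polynomially.

**Lemma B.1 (Multiscale Hardy Inequality).** *Fix $\pi=\pi_t$, with scores $s_j$. Fix $V\in\mathbb R^{d\times3}$ of rank three and positive definite matrices $A_j\succeq\ell_j^{-2}\mathbb E_\pi[s_jD_js_j^\top]$. Let $K=V(V^\top SV)^{-1}V^\top$ and $P=\sum_jm_j^2A_j^{-1}$. Then $\mathbb E_\pi\operatorname{tr}(PK)\le12$.*

*Proof.* The matrix $K$ depends only on the span of $V$, so we may assume $V^\top PV=I_3$. Put $\Sigma=V^\top SV$ and $h=\mathbb E_\pi\operatorname{tr}(PK)=\mathbb E_\pi\operatorname{tr}\Sigma^{-1}$. Consider the vector field with components

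$$\Phi_j=(m_j/\ell_j)A_j^{-1}KW_jD_j.$$

Differentiating with $dK=-K\,dS\,K$ gives

$$\operatorname{div}_{W_j}\Phi_j=\frac{m_j}{\ell_j}\Big[\operatorname{tr}(A_j^{-1}K)\big(\operatorname{tr}D_j-\operatorname{tr}(KW_jD_j^2W_j^\top)\big)-\operatorname{tr}(A_j^{-1}KW_jD_j^2W_j^\top K)\Big].$$

We have $W_jD_j^2W_j^\top\preceq\ell_jS$, $\operatorname{tr}(KS)=3$ and $KSK=K$. So this divergence is at least

$$m_j(m_j-4)\operatorname{tr}(A_j^{-1}K)\ge\tfrac12m_j^2\operatorname{tr}(A_j^{-1}K).$$

Summing over $j$ and integrating by parts,

$$\frac h2\le-\mathbb E_\pi\sum_j\langle\Phi_j,s_j\rangle=-\mathbb E_\pi\sum_j\Big\langle\Sigma^{-1}V^\top W_jD_j^{1/2},\ \frac{m_j}{\ell_j}V^\top A_j^{-1}s_jD_j^{1/2}\Big\rangle .$$

The squared Frobenius norms of the first factors sum to at most $\operatorname{tr}\Sigma^{-1}$. Those of the second factors have expected sum at most $\operatorname{tr}(V^\top PV)=3$. Cauchy–Schwarz gives $h/2\le\sqrt{3h}$, so $h\le12$. ∎

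Define

$$A_{j,t}=\frac{m_j}{\ell_j}I+\mathbb E\big[\ell_j^{-2}s_{j,t}D_js_{j,t}^\top+J_t\mid\mathcal F_t\big],\qquad\Psi_t=\sum_jm_j^2\log\det A_{j,t}.$$

Since $s_{j,0}=-W_j$, we have $A_{j,0}=2(m_j/\ell_j)I$. With $\Sigma=V_t^\top SV_t$ and $B=\Sigma^{-1}X_tX_t^\top\Sigma^{-1}-\Sigma^{-1}$, the score increment is

$$s_{j,t}-s_{j,t-1}=V_tBV_t^\top W_jD_j .$$

Given $W$ and $\mathcal F_{t-1}$, we have $\mathbb EB=0$ and $\mathbb E[B\Sigma B]=4\Sigma^{-1}$. Together with $W_jD_j^3W_j^\top\preceq\ell_j^2S$, this gives

$$\mathbb E[A_{j,t}\mid\mathcal F_{t-1}]\preceq A_{j,t-1}+(4+y_t^2)\,\mathbb E[K_t\mid\mathcal F_{t-1}].$$

Concavity of $\log\det$ and Lemma B.1 now yield

$$\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le\Psi_{t-1}+12(4+y_t^2).$$

Sum over $t$, drop the score term from $A_{j,T}$, and apply Jensen's inequality:

$$\mathbb E\sum_jm_j^2\log\det\Big(I+\frac{\ell_j}{m_j}J_T\Big)\le d\sum_jm_j^2+60T .$$

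By Markov's inequality, with probability at least $0.9$,

$$\sum_jm_j^2\log\Big(1+\frac{\ell_j\zeta}{m_j}\Big)\le40\sum_jm_j^2+\frac{2400\,T}d.\tag{9}$$

**Step III. Fitting the blocks to the profile.** We first show that

$$\tfrac12m(L)^2\le Q(L)\le m(L)^2+4\sum_ii\log_+(\kappa_i/L).\tag{10}$$

The left inequality follows from $m(s)\ge\tau(L)/s$ for $s\ge L$. For the right one, let $\nu(v)=\#\{i:\kappa_i>v\}$. Then $\tau(s)=\tau(L)+\int_L^s\nu$, so Cauchy–Schwarz gives

$$m(s)^2\le\frac{2\tau(L)^2}{s^2}+\frac2s\int_L^s\nu^2.$$

Integrate against $ds/s$ and use $\int_L^\infty\nu(v)^2\,dv/v=\sum_i(2i-1)\log_+(\kappa_i/L)$.

Let $\varepsilon'=C_1\varepsilon$, where $C_1$ is a large universal constant chosen before $\varepsilon_0$.

*Case 1: $Q(1)<d/\varepsilon'$.* The right side of (2) is at most $2d^2/\varepsilon$. Use no blocks, so that $S=I$ and $\mathbb E\operatorname{tr}J_T=3T$. With probability at least $0.9$, $\zeta\le120T/d$. If $T\le cd^2/\varepsilon$, the bound (8) then exceeds $\varepsilon$. The problem lies in $\mathcal P(\boldsymbol\kappa)$ whenever $|b|^2\le\frac12$.

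*Case 2: $Q(1)\ge d/\varepsilon'$.* By continuity, some $L\ge1$ satisfies $Q(L)=\tau(L)/\varepsilon'$. The right side of (2) is then at most $(1+C_1)dQ(L)$. Take $\ell_j=L_j/(16d)$ with the following blocks.

- Block $0$ has $L_0=L$ and $D_0=\frac1{16d}\operatorname{diag}(\min(\kappa_{4i},L))_{i\le d/4}$. Its effective dimension satisfies $(m(L)-3)/4\le m_0\le m(L)$. Omit it if $m_0<8$.
- For each $j\ge3$ with $2^{j+3}\le d$ and $L_j:=\kappa_{2^{j+3}}\ge L$, block $j$ has $D_j=\ell_jI_{2^j}$. Thus $m_j=2^j\le m(L)$.

There are at most $d/2$ columns in total. In each of the two families, the $i$-th largest diagonal entry is at most $\kappa_{4i}/(16d)$. The $i$-th largest entry overall is therefore at most $\kappa_i/(16d)$. With probability $1-O(1/d)$ we have $\|W\|^2\le4d$ and $|b|^2\le\frac12$. On that event,

$$1\le\lambda_i(H)\le\tfrac32+\tfrac14\kappa_i\le\kappa_i,$$

so the problem lies in $\mathcal P(\boldsymbol\kappa)$.

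Put $G=\sum_jm_j^2\log(eL_j/L)$. In (10), group the indices $i\ge64$ dyadically. The remaining indices contribute $O(d)$, because $\kappa_1\le2^d$. This gives $Q(L)\le512G+Cd$. Since $Q(L)\ge d/\varepsilon'$, we get $G\ge Q(L)/1024$ when $\varepsilon_0$ is small.

Suppose $T\le dG/2400$. If $\zeta\ge16e^{41}d\,m(L)/L$, then $\ell_j\zeta/m_j\ge e^{41}L_j/L$ for every block. The left side of (9) would then exceed $40\sum_jm_j^2+G$, so (9) would fail. Hence, on the event (9),

$$\frac\zeta d<16e^{41}\frac{m(L)^2}{\tau(L)}\le32e^{41}\frac{Q(L)}{\tau(L)}=\frac{32e^{41}}{C_1\varepsilon}.$$

For large $C_1$ and small $\varepsilon_0$, the bound (8) again exceeds $\varepsilon$.

In both cases, if $T$ is at most a small constant times the right side of (2), then with probability $0.9-O(1/d)>\frac14$ the problem belongs to $\mathcal P(\boldsymbol\kappa)$ and the algorithm fails. This proves the lower bound. ∎

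### B.2 Upper Bound

DaZO is equivariant under rescaling of $x$, so assume $\lambda_d(H)=1$. Let $L^*\ge1$ attain the infimum in (2) within a factor two, and let $T$ be at least a large constant times that infimum. In particular, $T\ge Cd^2$. With probability $1-O(1/d)$, all $O(d)$ uses of Lemmas C.2 and C.3 succeed. We work on this event.

**Step I. The invariant.** We claim that

$$\tfrac12(H+LI)\preceq M\preceq2(H+LI)\tag{11}$$

throughout. It holds initially because $L\ge\operatorname{tr}H$. Under (11), $\|\tilde H\|\le2$, so Lemma C.3 gives $\|\widehat H-\tilde H\|\le\frac18$. The updated matrix $M'$ then satisfies

$$\pm\big(M'-H-\tfrac L2I\big)\preceq\tfrac18M\preceq\tfrac12\big(H+\tfrac L2I\big),$$

which restores (11).

**Step II. The cost of reaching $L^*$.** Initially $L\le9d2^d$, so at most $2d$ passes bring $L$ below $1$. By (11), $\operatorname{tr}\tilde H\le2m(L)$. Also $m(s)\ge m(L)/2$ on $[L,2L]$. A pass at level $L>L^*$ therefore costs at most

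$$Cd\,(1+m(L)^2)\le Cd\Big(1+\int_L^{2L}m(s)^2\frac{ds}s\Big).$$

These intervals do not overlap, so all such passes together cost at most $C(d^2+dQ(L^*))\le T/3$. Hence the final level satisfies $L\le L^*$.

**Step III. Descent.** By (11), $M\preceq2(1+L)H$. The map $L\mapsto\lambda(1+L)/(\lambda+L)$ is nondecreasing for $\lambda\ge1$. Therefore

$$\frac{\operatorname{tr}\tilde H}{\lambda_d(\tilde H)}\le4\sum_i\frac{\lambda_i(H)(1+L)}{\lambda_i(H)+L}\le8\tau(L^*).$$

In the coordinates $M^{1/2}\theta$, update (1) is the iteration of Lemma C.1 with Hessian $\tilde H$ and $h=0$. That lemma bounds the conditional expected excess by $Cd\,\tau(L^*)/T\le\varepsilon/10$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Corollary 3.5

For $L=2(d/p)^a$ with $1\le p\le d$, we have $m(L)\asymp p$, $Q(L)\asymp p^2$ and $\tau(L)\asymp d^ap^{1-a}$. Other values of $L\ge1$ improve (2) by at most a constant factor. Thus

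$$N\asymp d\min_{1\le p\le d}\big(p^2+d^ap^{1-a}/\varepsilon\big).$$

The choice $p=\min\{d,(d^a/\varepsilon)^{1/(a+1)}\}$ is optimal up to constants and gives the stated rate.

Suppose $T_0$ samples produce $M$ as in the statement. Lemma C.1 then gives $N\le T_0+Cd^2/\varepsilon$. At $\varepsilon=K/d$, this implies

$$T_0\ge d^3\big(cK^{-2/(a+1)}-C/K\big).$$

Since $a>1$, the bracket is positive for a large constant $K$. ∎

## C Auxiliary Lemmas

We repeatedly use $\mathbb E[A^2B^2]\le3\,\mathbb EA^2\,\mathbb EB^2$ for centered jointly Gaussian $A,B$. The first lemma follows the analysis of averaged SGD in [16].

**Lemma C.1.** *Let $h\in\mathbb R^d$, $\theta^h=\theta^*+H^{-1}h$ and $B=1+\|\theta^h\|_H$. Suppose that $\eta\le1/(36d\operatorname{tr}H)$ and $\gamma:=1/(\eta\lambda_d(H)n)\le1$. From $\theta_0=0$, iterate*

$$\theta_{t+1}=\theta_t-\eta\big(u_tu_t^\top\nabla F(\theta_t)-h\big),\qquad u_t\sim\mathcal N(0,I),$$

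*using one central difference per step. Then $\bar\theta=\frac1n\sum_{t<n}\theta_t$ satisfies $\mathbb E\|\bar\theta-\theta^h\|_H^2\le3B^2\gamma$.*

*Proof.* With $\Delta_t=\theta_t-\theta^h$ and $A=I-\eta H$, we have $\Delta_{t+1}=A\Delta_t-\eta\xi_t$ for martingale differences $\xi_t$. Conditionally on the past,

$$\mathbb E\,\xi_t\xi_t^\top\preceq3\,\mathbb E|\nabla F(\theta_t)|^2I\preceq18f(\theta_t)(\operatorname{tr}H)I\preceq18(\operatorname{tr}H)(B^2+\|\Delta_t\|_H^2)I.$$

Since $A^2\preceq I-\eta H$, it follows that

$$\mathbb E|\Delta_{t+1}|^2\le\mathbb E|\Delta_t|^2-\tfrac\eta2\mathbb E\|\Delta_t\|_H^2+\tfrac\eta2B^2.$$

Also $|\Delta_0|^2/(\eta n)\le B^2\gamma$. Summing over $t$ gives $\frac1n\sum_{t<n}\mathbb E\|\Delta_t\|_H^2\le3B^2$. Next,

$$\bar\theta-\theta^h=\frac1n\sum_{t<n}A^t\Delta_0-\frac1n\sum_{t<n}H^{-1}(I-A^{n-1-t})\xi_t .$$

The first term has squared $H$-norm at most $|\Delta_0|^2/(\eta n)\le B^2\gamma$. The second is centered, with expected squared $H$-norm at most $72B^2\operatorname{tr}H\operatorname{tr}H^{-1}/n\le2B^2\gamma$. ∎

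**Lemma C.2.** *Given $M\succ0$, $O(\log d)$ samples yield a number in $[\operatorname{tr}\tilde H,9\operatorname{tr}\tilde H]$ with probability at least $1-d^{-2}$.*

*Proof.* For $v=M^{-1/2}u$, consider $\frac14(F(v)-F(-v))^2=y^2(v^\top x)^2$. Its mean lies in $[\operatorname{tr}\tilde H,3\operatorname{tr}\tilde H]$, and its second moment is at most $C(\operatorname{tr}\tilde H)^2$. A median of $O(\log d)$ means of constant size estimates the mean within relative error $\frac12$, with the required probability. Return twice this median. ∎

**Lemma C.3.** *For $\rho>0$ and $n\ge d$, with probability at least $1-e^{-d}$, the estimate (3) satisfies*

$$\|\widehat H-\tilde H\|\le\frac{9(1+\operatorname{tr}\tilde H)\|\tilde H\|}\rho+C\rho\sqrt{\frac dn}.$$

*Proof.* Let $\tilde x=M^{-1/2}x$ and $r=u^\top\tilde x$, so that $z=y^2+r^2$. Two Gaussian integrations by parts in $u$ give

$$\mathbb E\widehat H=\mathbb E\big[e^{-z/\rho}(1-2r^2/\rho)\,\tilde x\tilde x^\top\big].$$

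The scalar factor is within $3z/\rho$ of $1$. For a unit vector $w$, we have $\mathbb E[z(w^\top\tilde x)^2]\le3(1+\operatorname{tr}\tilde H)\|\tilde H\|$. This bounds the bias by the first term.

Each summand of $w^\top\widehat Hw$ is bounded in absolute value by $\rho|(w^\top u)^2-1|$, so it has sub-exponential norm at most $C\rho$. Bernstein's inequality and a union bound over a $\frac14$-net of the unit sphere, of size at most $9^d$, give the second term. ∎
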